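# Two-party equilibria and ballot length in Instant Runoff Voting elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** I ask when strategic voters in an Instant Runoff Voting election can settle on two candidates, leaving almost no first preferences for anyone else. The setting is a large Poisson voting game in which every preference order occurs and a small share of voters is non-strategic. With three candidates, such an equilibrium between $a$ and $b$ exists if the shares of voters with the orders $a\succ b\succ c$ and $b\succ a\succ c$ both exceed the product of the head-to-head shares of $a$ and $b$. It does not exist if either share is below that product. I extend this threshold to any number of candidates and any ballot length of at least two, provided that the electorate and the equilibrium treat the other candidates symmetrically. Under that symmetry, with uniform preferences and many candidates, the two-party equilibrium disappears once voters may rank about 56% of the field.

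## 1 Introduction

Instant Runoff Voting (IRV) is often promoted as a way out of two-party competition. In a Single-Member District Plurality (SMDP) election, the expectation that only two candidates matter is self-fulfilling, because a vote for anyone else is wasted. IRV seems to remove that trap, since a vote for a hopeless candidate is transferred. But a voter who ranks a minor candidate first might help to eliminate her preferred major candidate, only to see the other one win. Is that risk enough to hold a two-party system together?

The corresponding question has been answered for other electoral systems. Under SMDP, any two candidates can be the focus of an equilibrium, which is the formal basis of Duverger's law (Palfrey, 1989; Myerson and Weber, 1993). In three-candidate runoffs with a separately held second round, two-candidate equilibria also always exist (Bouton, 2013; Bouton and Gratton, 2015). For IRV, Eggers and Nowacki (2024) measure strategic incentives numerically, Dellis et al. (2015) study which candidates choose to run, and Tomlinson et al. (2023) show how ballot length changes the winner when voters are sincere. Baltz (2022) writes down the expected utility of an IRV ballot for any number of candidates and any ballot length, and identifies *indirect pivotality*, in which ranking one candidate elects a different one. His simulations suggest that strategic incentives in IRV and SMDP are similar, but he cautions that they describe voters who are out of equilibrium. To my knowledge, no condition has been given under which voters who make that calculation sustain two-party competition in IRV.

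This paper makes three contributions. All concern a large Poisson electorate in which utilities have a bounded density, every preference order occurs, and a small share of voters casts ballots non-strategically.

The first is a threshold for three-candidate elections. Let $s_a$ and $s_b=1-s_a$ be the shares of voters who prefer $a$ to $b$ and $b$ to $a$. There is an equilibrium in which $c$ receives almost no first preferences if

$$\min\{\mathbb P(a\succ b\succ c),\ \mathbb P(b\succ a\succ c)\}>s_as_b,$$

and there is none if the inequality is strictly reversed. So a candidate can be shut out of a close race only if about half of the voters, or more, rank her last.

The second is an extension to any number of candidates and any ballot length of at least two. Here I require that the electorate and the equilibrium treat the minor candidates symmetrically, which is automatic when there is only one of them. The threshold then depends on ballot length, and a short ballot can preserve a two-party equilibrium that a long ballot would destroy.

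The third is a restriction on these equilibria. The few ballots that rank a given minor candidate above both major candidates must divide between $a$ and $b$ in asymptotically the same ratio as the whole electorate. Indirect pivotality is what enforces this balance.

## 2 Two-party equilibria in Instant Runoff Voting

Suppose that almost everyone is expected to rank $a$ or $b$ first. A voter can take part in the contest between them whether or not she ranks a minor candidate above them. Her first preference therefore depends on the rare counts in which a major candidate is dropped early and this changes the winner. In the likeliest such counts, a minor candidate and one major candidate each hold a quarter of the votes, and the other major candidate holds half.

I will first set out the model and three estimates for Poisson electorates. I will then find the probabilities of these rare counts, and use them to determine how voters fill in their lower rankings. The last steps show when a two-party equilibrium fails and when it survives.

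### 2.1 Notation and assumptions

There are $\kappa\ge3$ candidates. I call $a$ and $b$ *major* and the other $k=\kappa-2$ candidates *minor*, without assuming that $a$ and $b$ are popular. A ballot is a list of between $1$ and $L$ distinct candidates, where $2\le L\le\kappa$. In each round a ballot counts for its first remaining candidate, if it has one, and the candidate with the fewest votes is dropped. Ties are broken by a single, independent, uniformly random priority order. I will often use the following fact: giving extra votes in a round to candidates other than the one dropped does not change who is dropped.

The number of voters is Poisson with mean $n$ (Myerson, 1998). Independently, each voter is non-strategic with probability $\varepsilon$, in which case she draws her ballot from a fixed distribution $\tau$. These voters play the role of the trembles in Bouton and Gratton (2015). Every other voter draws a utility vector $u\in[0,1]^\kappa$ from a fixed distribution.

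**Assumption 1:** The vector $u$ has a bounded density, every preference order has positive probability, and $\tau$ gives every ballot positive probability.

**Assumption 2:** The distribution of $u$ and the distribution $\tau$ are unchanged by permuting the minor candidates.

A strategy assigns a distribution over ballots to each $u$. Together with $\tau$ it generates a *poll* $p$, where the *mass* $p_\beta$ is the probability that a voter casts $\beta$. From any voter's perspective, the numbers $N_\beta$ of other ballots are independent Poisson variables with means $np_\beta$. Let $V(\beta)$ be her expected utility from adding $\beta$ to this profile $N$. A strategy is an *equilibrium* if it almost surely selects a ballot that maximizes $V$ under the poll it generates. A poll is *symmetric* if it is unchanged by permuting the minor candidates, and an equilibrium is symmetric if its poll is. Unlike Baltz (2022), I do not treat comparisons of vote totals as independent, and I allow ties among any number of candidates.

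Put $\Delta=u_a-u_b$, $s_a=\mathbb P(\Delta>0)$ and $s_b=1-s_a$. Let $J$ be the number of minor candidates whom a voter prefers to her less-preferred major candidate. The threshold will be stated in terms of

$$F_a=\frac{\mathbb E[\min(J,L-1)\mid\Delta>0]}{k},\qquad F_b=\frac{\mathbb E[\min(J,L-1)\mid\Delta<0]}{k}.$$

Both are positive by Assumption 1. A voter is *decided* if $|\Delta|\ge n^{-2}$. The share of undecided voters is $O(n^{-2})$.

A ballot *sides with* $a$ if it counts for $a$ when only $a$ and $b$ remain. It *backs* a minor candidate $c$ if it lists $c$ with no major candidate above $c$. For a symmetric poll, define:

- $x$, $y$ and $m$, the masses of the $a$-first, $b$-first and minor-first ballots. The numbers of such ballots in a profile are $X$, $Y$ and $Z$.
- $\mu$, the mass of the ballots that back $c$, so that $m/k\le\mu\le m$.
- $\theta_a$ and $\theta_b$, the fractions of that mass which side with $a$ and with $b$, so that $\theta_a+\theta_b\le1$.
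- $f_a$, the fraction of the $a$-first mass which counts for $c$ when only $b$ and $c$ remain. Define $f_b$ likewise.

By symmetry, none of these depends on $c$.

All asymptotic statements refer to sequences of games with $\varepsilon\to0$ and $n\varepsilon\ge1$, in which $\kappa$, $L$, $\tau$ and the distribution of $u$ are fixed. Every ballot then has mass $\Omega(\varepsilon)$, and hence $\Omega(1/n)$. Estimates of $V$ are uniform in $u$.

### 2.2 Modeling the probabilities

An event $E$ is a condition on the profile and the priority order. If $\gamma$ is a collection of at most four extra ballots, write $\mathbb P^\gamma(E)$ for the probability that $E$ holds for $N+\gamma$. The three estimates below adapt the ideas behind Myerson's (2000) magnitude and offset theorems. I derive them directly, because I need them for polls in which some masses tend to zero.

For an upper bound, give each ballot a weight $\lambda_\beta$ between $n^{-O(1)}$ and $n^{O(1)}$. If the product of the weights of all ballots in a profile is at least $n^{-O(1)}$ whenever $E$ holds, then Markov's inequality gives

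$$\mathbb P^\gamma(E)\le\exp\Big(-n+n\sum_\beta p_\beta\lambda_\beta+O(\log n)\Big).\tag{1}$$

For a lower bound, take disjoint nonempty classes of ballots with masses $P_i$, and fixed positive integers $r_i$ with sum $r$. Suppose that $g=\lfloor n\prod_i(P_i/r_i)^{r_i/r}\rfloor$ tends to infinity. Prescribe a number $r_ig+O(1)$ of ballots for each class $i$, and require that no other ballots are cast. By Stirling's formula, this has probability

$$\exp\big(-n+rg+O(\log n)\big).\tag{2}$$

The third estimate bounds the effect of one more ballot. Let $\mathcal Z$ be a nonempty class of mass $w\to0$, and suppose that at least a quarter of all ballots lie in $\mathcal Z$ whenever $E$ holds. Say that $E$ *does not distinguish* the ballots in a class $\mathcal C$ if replacing one of them by another never changes whether $E$ holds. For $\beta\in\mathcal C$, summing the Poisson identity $\mathbb E[N_\beta\,\phi(N)]=np_\beta\,\mathbb E[\phi(N+\beta)]$ over such a class gives

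$$n\,p(\mathcal C)\,\mathbb P^{\gamma+\beta}(E)\le\mathbb E\big[\,|N|\,\mathbf 1_E(N+\gamma)\big],$$

where $|N|$ is the number of ballots in $N$. Profiles with $|N|\le7nw^{1/4}$ contribute at most $7nw^{1/4}\,\mathbb P^\gamma(E)$ to the right side.

To bound the rest, use the weight $ew^{-3/4}$ on $\mathcal Z$ and $ew^{1/4}$ elsewhere. When $E$ holds for $N+\gamma$, the product of these weights over $N$ is at least $w^3e^{|N|}$. Therefore

$$\mathbb E\big[e^{|N|}\mathbf 1_E(N+\gamma)\big]\le w^{-3}\exp(-n+2e\,nw^{1/4}).$$

If $|N|>7nw^{1/4}$, then $|N|\le7e^{|N|/7}\le7e^{|N|}\exp(-6nw^{1/4})$. Since $2e<6$ and $nw^{1/4}=\Omega(n^{3/4})$, these profiles eventually contribute at most $e^{-n}$. This proves the following.

**Lemma 1:** *Suppose that whenever $E$ holds, at least a quarter of the ballots lie in a nonempty class of mass $w\to0$. Suppose also that $E$ does not distinguish the ballots in $\mathcal C$. Then, for $\beta\in\mathcal C$ and any $\gamma$ of at most three ballots, eventually*

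$$p(\mathcal C)\,\mathbb P^{\gamma+\beta}(E)\le7w^{1/4}\,\mathbb P^\gamma(E)+e^{-n}.$$

### 2.3 Expected utility of a ballot

Call a sequence of symmetric polls *two-party* if $m\to0$ while $x$ and $y$ stay bounded away from zero. By passing to subsequences, I may assume that $x,y,\theta_a,\theta_b,f_a$ and $f_b$ converge. Put $T=n\mu^{1/4}$, so that $T=\Omega(n^{3/4})$ and $T=o(n)$.

Let $h$ be the winner of the head-to-head count between $a$ and $b$, with ties broken by the same priority order. For each minor candidate $c$, define two events.

- **Spoiling, $S_{a,c}$:** the last three candidates are $a$, $b$ and $c$, then $a$ is dropped, and $h=a$.
- **Winning, $W_{a,c}$:** the last three candidates are $a$, $b$ and $c$, then $a$ is dropped, and $c$ beats $b$.

Define $S_{b,c}$ and $W_{b,c}$ by exchanging $a$ and $b$. On $S_{a,c}$ and on $W_{a,c}$ we have $X\le Z$ and $Y\le X+Z$. So on all four events at least a quarter of the ballots are minor-first, and Lemma 1 applies with $w=m$. The spoiling events do not distinguish $a$-first ballots from each other, or $b$-first ballots from each other. The event $W_{a,c}$ does not distinguish $b$-first ballots, and it does not distinguish those $a$-first ballots that count for $c$ against $b$.

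Let $R$ be the event $X+Y\le2Z+1$. Applying (1) with the weight $m^{-2/3}$ on minor-first ballots and $m^{1/3}$ on the others gives

$$\mathbb P^\gamma(R)\le e^{-n+o(T)}.\tag{3}$$

Suppose that the first major candidate to be dropped, say $a$, is dropped while two or more minor candidates remain. Then $2X\le Z$. Outside $R$ this implies $Y>X+Z$, so $b$ wins the election and $h=b$. In every other count, both major candidates are among the last three. Hence

$$\begin{aligned}V(\beta)={}&\mathbb E^\beta[u_h]+\Delta\sum_c\big[\mathbb P^\beta(S_{b,c})-\mathbb P^\beta(S_{a,c})\big]\\&+\sum_c\big[(u_c-u_b)\mathbb P^\beta(W_{a,c})+(u_c-u_a)\mathbb P^\beta(W_{b,c})\big]+O\big(\mathbb P^\beta(R)\big),\end{aligned}\tag{4}$$

where the sums run over the minor candidates.

I now estimate the probabilities of $S_{a,c}$ and $W_{a,c}$ together. Each involves three classes of ballots.

| Event | Class 1, mass $\alpha$ | Class 2, mass $y$ | Class 3, mass $\theta\mu$ |
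|---|---|---|---|
| $S_{a,c}$ | $a$-first; $\alpha=x$ | $b$-first | backs $c$ and sides with $a$; $\theta=\theta_a$ |
| $W_{a,c}$ | $a$-first and counts for $c$ against $b$; $\alpha=xf_a$ | $b$-first | backs $c$; $\theta=1$ |

For the upper bound, let $i(\beta)$ be $1$ if $\beta$ counts for $c$ among $\{a,b,c\}$, $-1$ if it counts for $a$, and $0$ otherwise. For $S_{a,c}$, let $j(\beta)\in\{1,0,-1\}$ be the ballot's contribution to the head-to-head margin of $a$ over $b$. For $W_{a,c}$, use the margin of $c$ over $b$ instead. On the event in question, both $i$ and $j$ have nonnegative sums over the profile. So, for any fixed $t,v>0$, estimate (1) eventually applies with

$$\lambda_\beta=(t\mu^{-1/2})^{i(\beta)}(v\mu^{-1/4})^{j(\beta)}.$$

Outside the three classes, $a$-first ballots have weight $O(\mu^{1/2})$ and minor-first ballots have weight $O(\mu^{-1/2})$. Thus

$$\sum_\beta p_\beta\lambda_\beta=\mu^{1/4}\Big(\frac{\alpha v}{t}+\frac yv+\theta tv\Big)+O(\mu^{1/2}).$$

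Split $y/v$ into two equal terms. By the inequality of arithmetic and geometric means, the infimum of the bracket over $t$ and $v$ is $(64\alpha y^2\theta)^{1/4}$. This remains true when $\alpha$ or $\theta$ is zero.

For the lower bound, suppose that $\alpha$ and $\theta$ have positive limits. Apply (2) with $g$, $2g$ and $g+10$ ballots in the three classes. Here $4g=(64\alpha y^2\theta)^{1/4}T+O(1)$. Whatever the extra ballots $\gamma$ are, the event holds provided that the last three candidates are $a$, $b$ and $c$. While two or more minor candidates remain, the weakest has at most $g/2+7<g$ votes, so a minor candidate is dropped. It is therefore enough that $c$ leads within every set $D$ of minor candidates that contains $c$.

Given their number, the class 3 ballots are independent draws from $p$ restricted to that class. For $d\in D\setminus\{c\}$, exchanging the names $c$ and $d$ maps the class 3 ballots that count for $d$ within $D$ to class 3 ballots that count for $c$. This map is injective and preserves mass. So each draw is at least as likely to count for $c$ as for $d$, and in particular it is $c$-first with probability at least $1/k$.

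Require the first $\lceil g^{2/3}\rceil$ draws to be $c$-first, which has probability $e^{-o(T)}$. By Chebyshev's inequality applied to the other draws, $c$ then leads every $d$ within every $D$ by more than four votes, with probability tending to one. The two bounds therefore agree.

**Lemma 2:** *Along a two-party sequence, give the four events the scores*

$$\sigma(S_{a,c})=\lim\frac{\theta_a}{x},\quad\sigma(S_{b,c})=\lim\frac{\theta_b}{y},\quad\sigma(W_{a,c})=\lim\frac{f_a}{x},\quad\sigma(W_{b,c})=\lim\frac{f_b}{y}.$$

*For each of these events $E$ and any $\gamma$ of at most four ballots,*

$$\log\mathbb P^\gamma(E)\le-n+\big(64x^2y^2\sigma(E)\big)^{1/4}T+o(T),$$

*with equality when $\sigma(E)>0$.*

An event with a lower score is thus less likely by a factor $e^{-\Omega(T)}$, which outweighs any power of $n$.

All of these events are far rarer than a head-to-head tie. By (2), applied to equal numbers of $a$-first and $b$-first ballots, such a tie has probability at least $e^{-n+\Omega(n)}$. Suppose that $\Delta\ge n^{-2}$. Replacing a ballot that does not side with $a$ by the one-name ballot $(a)$ raises $\mathbb E^\beta[u_h]$ by at least $\Delta/2$ times that probability. Every other term of (4) has size at most $e^{-n+o(n)}$.

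**Lemma 3:** *Along a two-party sequence, eventually every decided voter strictly prefers the one-name ballot for her preferred major candidate to every ballot that does not side with that candidate.*

### 2.4 Lower rankings

The winning scores depend on how the supporters of the major candidates use their remaining ballot positions. Consider a two-party sequence in which decided voters side with their preferred major candidate. Suppose that each strategic voter who ranks a major candidate first casts a best ballot among those with that first choice. Since $m,\varepsilon\to0$, the $a$-first voters coincide with the voters who have $\Delta>0$, up to a vanishing share. In particular $x\to s_a$. I will show that $f_a\to F_a$.

The first task is to rule out a self-fulfilling situation in which nobody lists minor candidates because they receive no transfers. Let $\varphi$ be the mass of the $a$-first ballots with a minor candidate second, and let $\psi$ be the mass of the ballot $(a)$. Put

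$$\rho=\max\{m^{1/2},\ (m\psi)^{1/3},\ (m\varphi)^{1/4}\},$$

so that $\rho\to0$ and $n\rho=\Omega(n^{1/2})$. Let $G_c$ be the event that $c$ beats $b$ in the final round. After adding the ballot $(a,c)$, it holds in each of the following profiles when $g$ is large:

- $g+10$ ballots that are $c$-first and $g$ that are $b$-first;
- $g+10$ that are $c$-first, $g+5$ that are $b$-first, and $g$ equal to $(a)$;
- $g+10$ that are $c$-first, $2g$ that are $b$-first, and $g$ that begin with $a,c$.

Applying (2) to the profile that corresponds to the largest term in $\rho$ gives

$$\mathbb P^{(a,c)}(G_c)\ge e^{-n+\Omega(n\rho)}.\tag{5}$$

Next let $H$ be the event that $a$ is dropped before $b$, and $b$ is dropped while two or more minor candidates remain. Let $X_1$ and $X_0$ count the ballots in the classes of mass $\varphi$ and $\psi$, and let $Y'$ count all other major-first ballots. On $H$, the rounds in which $a$ and $b$ are dropped show that

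$$2(X_0+X_1)\le Z,\qquad2Y'\le Z+X_1.$$

In particular there are at most $3Z$ ballots in all. Give the ballots counted by $Z$, $Y'$, $X_0$ and $X_1$ the weights $\rho/m$, $\rho$, $m/\rho^2$ and $m/\rho^3$. Then $\sum p_\beta\lambda_\beta\le4\rho$. Since $\rho/m\ge1/\rho$, the product of the weights on $H$ is

$$(\rho/m)^{Z-X_0-X_1}\rho^{Y'-X_0-2X_1}\ge\rho^{Y'-Z-X_1}\ge\rho^{-Z/2}.$$

The product stays at least $1$ if every weight is multiplied by $\rho^{1/6}$. So (1) gives $\mathbb P^{(a)}(H)\le e^{-n+o(n\rho)}$.

If $G_c$ holds for $N+(a)$, then it holds for $N+(a,c)+(b)$. The added votes go only to the two finalists, and each gains one in the final round. Lemma 1, applied to the $b$-first class, therefore gives

$$\mathbb P^{(a)}(G_c)\le O(m^{1/4})\,\mathbb P^{(a,c)}(G_c)+O(e^{-n}).$$

Together with (5) and symmetry, these bounds show that

$$\mathbb P^{(a)}(H)+\sum_d\mathbb P^{(a)}(G_d)=o\big(\mathbb P^{(a,c)}(G_c)\big).\tag{6}$$

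The left side is the probability, given the ballot $(a)$, that $a$ is dropped before $b$ and a minor candidate wins. A ballot that begins with $a,b$ can only lower that probability.

Now fix $\eta>0$ and take a voter with $u_c\ge u_b+\eta$ for every minor $c$. Suppose that she casts $(a)$ or $(a,b,\ell)$, where $\ell$ is a possibly empty list. Let her switch to $(a,\ell)$ if she has a nonempty list $\ell$, and otherwise to $(a,c)$ with $c$ chosen uniformly at random. The switch does not affect which major candidate is dropped first.

When $b$ is dropped first, the distribution of the winner is unchanged. In the first case the counts are identical. In the second, $a$ wins with the same probability, and the remaining probability is divided equally among the minor candidates by symmetry. When $a$ is dropped first, her expected gain over $u_b$ was at most the left side of (6), and it is now at least $\eta\,\mathbb P^{(a,c)}(G_c)$. So the switch is eventually profitable.

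Such a voter must therefore put a minor candidate second if she ranks $a$ first. For small $\eta$, a positive share of voters are of this kind and have $\Delta>0$, by Assumption 1. Hence $f_a\ge\varphi/k$ is bounded away from zero.

The second task is to find the limit of $f_a$. By Lemma 2, we now know that $\pi=\mathbb P^{(a,c)}(W_{a,c})$ is at least $e^{-n+\Omega(T)}$. If an $a$-first ballot $\beta$ counts for $c$ against $b$, then $\mathbb P^\beta(W_{a,c})=\pi$. If it does not, then Lemma 1 gives

$$\mathbb P^\beta(W_{a,c})\le\mathbb P^{(a)}(W_{a,c})\le\mathbb P^{(a,c)+(b)}(W_{a,c})=o(\pi).$$

The remainder in (4) is $o(\pi)$ by (3), and the other terms are the same for all $a$-first ballots. So, for some $V_0$ that does not depend on the choice of $a$-first ballot,

$$V(\beta)=V_0+\pi\Big[\sum_{c\in M(\beta)}(u_c-u_b)+o(1)\Big],$$

where $M(\beta)$ is the set of minor candidates for whom $\beta$ counts against $b$. The voter can make $M(\beta)$ any set of at most $L-1$ minor candidates. If $\Delta>0$ and every $|u_c-u_b|$ is at least $\eta$, then eventually her best choices all have $|M(\beta)|=\min(J,L-1)$. The average of $|M(\beta)|$ over $a$-first ballots is $kf_a$, and $\eta$ is arbitrary. The same reasoning applies to $b$.

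**Lemma 4:** *Along a two-party sequence, suppose that decided voters side with their preferred major candidate, and that every strategic major-first ballot is best among those with the same first choice. Then $x\to s_a$, $y\to s_b$, $f_a\to F_a$ and $f_b\to F_b$.*

### 2.5 When two-party competition fails

Consider a sequence of symmetric equilibria with $m\to0$. To apply the preceding lemmas, I must first exclude the possibility that one major candidate takes almost every first preference.

Suppose that $w=1-x\to0$. If $a$ is dropped before the final round, then the ballots that are not $a$-first number at least $2X$. By (1), with the weight $w^{2/3}$ on $a$-first ballots and $w^{-1/3}$ on the others, this has probability at most $e^{-n+o(n\sqrt w)}$. For $d\ne a$, let $E_d$ be the event that $d$ beats $a$ in the final round, and choose $d$ to maximize its probability. Some rival has first-preference mass at least $w/\kappa$, so (2) gives $\mathbb P(E_d)\ge e^{-n+\Omega(n\sqrt w)}$. Hence $a$ eventually loses with probability at most $\kappa\,\mathbb P(E_d)$, and adding an $a$-first ballot cannot increase that probability. On the other hand, Lemma 1 gives

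$$\mathbb P(E_d)\le\mathbb P^{(d)+(a)}(E_d)\le O(w^{1/4})\,\mathbb P^{(d)}(E_d)+O(e^{-n}).$$

So a voter who prefers every other candidate to $a$ by a fixed margin eventually prefers $(d)$ to every $a$-first ballot. For a small enough margin these voters have a positive share, contradicting $x\to1$. The same holds for $b$.

The sequence is therefore two-party. By Lemmas 3 and 4, its four scores are

$$\frac{\theta_a}{s_a},\qquad\frac{\theta_b}{s_b},\qquad\frac{F_a}{s_a},\qquad\frac{F_b}{s_b},$$

where $\theta_a$ and $\theta_b$ now denote limits. I claim that both spoiling scores equal the largest of the four.

Suppose instead that $\sigma(S_{b,c})$ is below the largest score. Let $Q$ be the largest of $\mathbb P(S_{a,c})$, $\mathbb P(W_{a,c})$ and $\mathbb P(W_{b,c})$. By Lemma 2 and (3), each of $\mathbb P^\gamma(S_{b,c})$, $\mathbb P^\gamma(R)$ and $e^{-n}$ is $o(Q)$. Consider a voter with

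$$u_c\ge u_b+\eta\ge u_a+2\eta\quad\text{for every minor }c.$$

For her, the three events that define $Q$ all have coefficients of at least $\eta$ in (4).

If she casts a $b$-first ballot $\beta$, then each of these events has probability $o(Q)$. For $S_{a,c}$ and $W_{a,c}$, this is Lemma 1 applied to the $b$-first class. For $W_{b,c}$, note that $\mathbb P^\beta(W_{b,c})\le\mathbb P^{(b,c)}(W_{b,c})$, and apply Lemma 1 to the class of mass $yf_b$. So $V(\beta)=\mathbb E^{(b)}[u_h]+o(Q)$.

Suppose that she casts $(c,b)$ instead. The following inequalities hold profile by profile:

$$\begin{aligned}\mathbb P(S_{a,c}\setminus R)&\le\mathbb P^{(c,b)+(a)}(S_{a,c}),\\\mathbb P(W_{a,c})&\le\mathbb P^{(c,b)+(b)}(W_{a,c}),\\\mathbb P(W_{b,c})&\le\mathbb P^{(c,b)+(a)}(W_{b,c}).\end{aligned}$$

In the last two, each finalist gains one vote. In the first, the earlier eliminations and the head-to-head margin are unchanged, and $a$ and $c$ each gain one vote in the three-candidate round. Before this gain, $a$ had at most $Z$ votes in that round, while $b$ had at least $Y\ge Z+2$ because $R$ fails. So $a$ is still dropped.

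By Lemma 1, each right side is at most $O(m^{1/4})\,\mathbb P^{(c,b)}(E)+O(e^{-n})$, where $E$ is the corresponding event. One of the left sides is at least $Q-o(Q)$. It follows that

$$V\big((c,b)\big)\ge\mathbb E^{(b)}[u_h]+\Omega(m^{-1/4})\,Q.$$

So she does not rank $b$ first, and by Lemma 3 she does not rank $a$ first. For small $\eta$ such voters have a positive share, which contradicts $m\to0$. Exchanging $a$ and $b$ completes the proof of the claim.

Notice the source of her gain when $S_{a,c}$ alone has the largest score. By ranking $c$ she eliminates $a$ and elects $b$, which is an indirectly pivotal vote.

Since $\theta_a+\theta_b\le1=s_a+s_b$, the common spoiling score is at most $1$. Thus every subsequential limit of symmetric equilibria with $m\to0$ satisfies

$$\max\Big\{\frac{F_a}{s_a},\frac{F_b}{s_b}\Big\}\le\frac{\theta_a}{s_a}=\frac{\theta_b}{s_b}\le1.\tag{7}$$

### 2.6 When two-party competition survives

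Now suppose that $F_a<s_a$ and $F_b<s_b$. Choose $K\ge1$ so large that $\zeta=k/K$ satisfies

$$1-\zeta>\max\Big\{\frac{F_a}{s_a},\frac{F_b}{s_b},\frac{\zeta}{s_a},\frac{\zeta}{s_b}\Big\}.\tag{8}$$

I will construct an equilibrium with $m\le K\varepsilon$ by modifying the game, and then showing that the modifications have no effect. Require each decided voter to side with her preferred major candidate. Also charge every minor-first ballot a utility cost of $\max\{0,\ 2m/(K\varepsilon)-2\}$.

The modified game has a symmetric equilibrium, by the usual argument for games with a continuum of types (Schmeidler, 1973). Map each symmetric poll to the set of symmetric polls generated by best responses to it. This set is convex. It is nonempty, because Assumption 2 allows a best response to be averaged over permutations of the minor candidates. The graph is closed, because payoffs are continuous in the poll, so a weak-$*$ limit of best responses is a best response. Kakutani's theorem supplies a fixed point. The same argument shows that the unmodified game always has a symmetric equilibrium.

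Any fixed point has $m\le2K\varepsilon$. Otherwise the cost would exceed $2$, no strategic voter would pay it, and we would have $m\le\varepsilon$. Any sequence of fixed points with $\varepsilon\to0$ and $n\varepsilon\ge1$ therefore has $x\to s_a$ and $y\to s_b$, and Lemmas 2, 3 and 4 apply to it. By Lemma 3, the requirement on decided voters eventually excludes only ballots that they would not choose. It remains to show that eventually $m\le K\varepsilon$, so that the cost is zero.

Suppose that $K\varepsilon<m\le2K\varepsilon$ along a subsequence. Then $\mu>\varepsilon/\zeta$. Only non-strategic and undecided voters can side with neither major candidate, and their total share is at most $(1+o(1))\varepsilon$. So in the limit

$$\max\Big\{\frac{\theta_a}{s_a},\frac{\theta_b}{s_b}\Big\}\ge\theta_a+\theta_b\ge1-\zeta.$$

By (8), the larger spoiling score exceeds both winning scores. Pass to a further subsequence, exchanging $a$ and $b$ if necessary, so that

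$$Q:=\mathbb P(S_{a,c})\ge\mathbb P(S_{b,c}).$$

By Lemma 2, $S_{a,c}$ has the largest score. The winning terms and the remainder in (4) thus have size at most $e^{-\Omega(T)}Q$ for every ballot, and so does $e^{-n}$.

Moreover, $\theta_a\ge s_a(1-\zeta)>\zeta$ in the limit. The mass $\theta_a\mu$ therefore eventually exceeds the share of non-strategic and undecided voters. So a positive share of voters with $\Delta\ge n^{-2}$ cast some minor-first ballot $\beta$ that sides with $a$. I will show that they would do better by casting $(a)$.

First consider the risk that $\beta$ spoils the election for $a$. Let $c$ be the first candidate on $\beta$. Adding $\beta+(a)+(b)+(b)$ preserves $S_{a,c}$: it gives one vote each to $a$ and $c$, gives two to $b$, and leaves the head-to-head margin unchanged. Three applications of Lemma 1 give $Q\le O(m^{3/4})\,\mathbb P^\beta(S_{a,c})+O(e^{-n})$, so

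$$\mathbb P^\beta(S_{a,c})=\Omega(m^{-3/4})\,Q.\tag{9}$$

Next consider the chance that $\beta$ spoils the election for $b$. Let $\beta^\circ$ be the part of $\beta$ above $a$, which is a nonempty list of minor candidates. While $a$ remains, replacing $\beta$ by $\beta^\circ+(a)$ can only add a vote for $a$. It also leaves the head-to-head margin unchanged, so it preserves $S_{b,d}$ for every minor $d$. Apply Lemma 1 to the $a$-first class, and then to the single ballot $\beta^\circ$, whose mass is $\Omega(\varepsilon)=\Omega(m)$. This gives

$$\mathbb P^\beta(S_{b,d})\le O(m^{1/4})\,\mathbb P^{\beta^\circ}(S_{b,d})+O(e^{-n})=O(m^{-1/2})\,Q.\tag{10}$$

Finally, Lemma 1 gives $\mathbb P^{(a)}(S_{a,d})=o(Q)$. Both $\beta$ and $(a)$ side with $a$, so (4), (9) and (10) imply

$$V\big((a)\big)-V(\beta)\ge\Delta\big[\Omega(m^{-3/4})-O(m^{-1/2})\big]Q-e^{-\Omega(T)}Q.$$

Because $\Delta\ge n^{-2}$ and $T=\Omega(n^{3/4})$, this is eventually positive. The ballot $\beta$ is worse than $(a)$ even before the cost is charged, which is a contradiction. So for all small enough $\varepsilon\ge1/n$, every fixed point has $m\le K\varepsilon$ and is an equilibrium of the original game.

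### 2.7 Full criterion

The arguments above cover every sequence with $\varepsilon\to0$ and $n\varepsilon\ge1$, so their conclusions hold uniformly in that range. Section 2.6 proves the first part of the following theorem. Lemma 4 and equation (7) prove the other two.

**Theorem:** *Fix $\kappa\ge3$, a ballot length $2\le L\le\kappa$, and an electorate satisfying Assumptions 1 and 2.*

1. *If $F_a<s_a$ and $F_b<s_b$, then there are $K,\varepsilon_0>0$ such that, whenever $1/n\le\varepsilon\le\varepsilon_0$, some symmetric equilibrium has $m\le K\varepsilon$.*
2. *If $F_a>s_a$ or $F_b>s_b$, then there are $\delta,\varepsilon_0>0$ such that, whenever $1/n\le\varepsilon\le\varepsilon_0$, every symmetric equilibrium has $m\ge\delta$.*
3. *Along any sequence of symmetric equilibria with $\varepsilon\to0$, $n\varepsilon\ge1$ and $m\to0$, we have $x\to s_a$, $y\to s_b$ and $\theta_a/\theta_b\to s_a/s_b$.*

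I say that a two-party equilibrium exists in the first case, and does not exist in the second. The threshold depends only on the shares of the preference orders. It involves neither the intensity of those preferences nor the behaviour $\tau$ of the non-strategic voters.

## 3 Two-party competition in IRV and SMDP

Under SMDP, any pair of candidates can support a two-party equilibrium. I now compare this with IRV in two kinds of election.

With three candidates, Assumption 2 and the symmetry of equilibria are automatic. Let $q_{abc}$ be the share of strategic voters with the order $a\succ b\succ c$, and define $q_{bac}$ likewise. Then $F_a=1-q_{abc}/s_a$, so $F_a<s_a$ is equivalent to $q_{abc}>s_as_b$.

**Corollary 1:** *Let $\kappa=3$ and $L\ge2$, and take Assumption 1. A two-party equilibrium between $a$ and $b$ exists if $\min\{q_{abc},q_{bac}\}>s_as_b$, and does not exist if $\min\{q_{abc},q_{bac}\}<s_as_b$.*

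For example, suppose that every head-to-head contest is closer than 60–40, and that each candidate is the last choice of fewer than 48% of voters. For every pair, the product of the head-to-head shares exceeds $0.24$, while the minimum in the corollary is below $0.24$. So for small $\varepsilon\ge1/n$, all three candidates receive first-preference shares bounded away from zero in *every* equilibrium. This contrasts with SMDP, and also with the two-round model of Bouton and Gratton (2015).

With more candidates, ballot length matters. Since $F_a$ and $F_b$ are at most $(L-1)/k$, the theorem gives a two-party equilibrium whenever

$$L-1<(\kappa-2)\min\{s_a,s_b\}.$$

Under Assumptions 1 and 2, this is so even if almost every voter prefers all of the minor candidates to both major candidates.

The threshold can also be computed when all preference orders are equally likely, which is one of the cases that Baltz (2022) simulates. Then $s_a=s_b=1/2$. A voter has $J<j$ exactly when both major candidates are among her top $j+1$, which has probability $\binom{j+1}{2}/\binom{\kappa}{2}$. Summing $\mathbb P(J\ge j)$ over $j=1,\dots,L-1$ gives $kF_a=kF_b$, and the following result.

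**Corollary 2:** *Take Assumptions 1 and 2, with all preference orders equally likely and $2\le L\le\kappa$. A symmetric two-party equilibrium exists if*

$$L-1-\frac{L^3-L}{3\kappa(\kappa-1)}<\frac{\kappa-2}{2},$$

*and does not exist if the inequality is strictly reversed.*

The table shows the shortest ballot that rules out such an equilibrium.

| Number of candidates | 3 | 4 | 5 | 6 | 8 | 10 | 13 | 20 |
|---|---|---|---|---|---|---|---|---|
| Ballot length | 2 | 3 | 3 | 4 | 5 | 6 | 8 | 12 |

As $\kappa$ grows, the critical value of $L/\kappa$ tends to the root of $z-z^3/3=1/2$ in $[0,1]$, which is about $0.558$. In this electorate, a five-choice ballot like the one used in New York City rules out a symmetric two-party equilibrium with up to eight candidates, but not with nine or more.

## 4 Conclusion

This article has carried the IRV calculus of voting into equilibrium. When the minor candidates are treated symmetrically, two-party competition survives if the fraction of each major candidate's votes that would transfer to a given minor candidate is less than that major candidate's vote share. It fails if either fraction is greater. With three candidates, no symmetry is needed. So even where IRV and SMDP offer similar chances of casting a pivotal vote, they can support different party systems.

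The result also bears on ballot design. Baltz (2022) suggests that indirect pivotality is a reason to keep ballots short. The threshold identifies a cost of doing so, because short ballots can restore the two-party equilibrium.

Several questions remain. I have not settled the case of equality in the threshold, or whether the equilibria are stable under repeated polling. With four or more candidates, I have not treated electorates or equilibria that favour one minor candidate over another, so the second part of the theorem does not exclude asymmetric two-party equilibria there. Finally, the threshold comes from comparing extremely unlikely low-turnout counts under Poisson beliefs, and other models of uncertainty may produce a different one.
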